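# L-Shapley Beyond Chains and Grids: Average-Case Locality and Tractability for Attractive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

L-Shapley approximates a Shapley value using only a graph neighborhood of radius $k$. Its original guarantee assumes that distant features are nearly independent, which a graphical model need not satisfy. We determine which interactions make the method consistent without this assumption. Suppose that the features are conditionally independent, informative observations of an attractive (log-supermodular) Markov random field with finitely many states and bounded interaction strength per node. Suppose that the quantity being predicted is the hidden field, or a locally generated label at each node. Then on every graph and at every fixed temperature, the error averaged over nodes and over inputs drawn from the model is $O(k^{-1/2}\log^2 k)$. Conversely, take a finite family of positive interactions that no ordering of the states makes attractive. Together with unary factors, it generates bounded-degree models whose average error exceeds a constant, however large $k$ is. Finally, for attractive models, the same Shapley values can be computed to any fixed average accuracy in polynomial time, with no restriction on the graph or the interaction strength.

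## 1 Introduction

The Shapley value explains a prediction by averaging the contribution of a feature over all subsets of the other features. When features are dependent, it is expensive for two reasons: there are exponentially many subsets, and each one poses an inference problem. Chen, Song, Wainwright and Jordan [4] proposed to exploit a graph on the features. Their L-Shapley method uses only subsets of a small neighborhood, and so needs a linear number of evaluations on graphs of bounded degree.

The premise of this proposal is that a graphical model should have nearly local Shapley values. The guarantee in [4] assumes more, namely that a feature is almost independent of distant ones under every local conditioning. This fails for the Ising model at low temperature. Related results on local inference assume weak dependence [2] or special geometry [8, 27]. They leave open the case of strongly dependent data on general networks, where neighborhood truncation is also used in practice [28].

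In this paper, we classify the interactions for which the premise holds on all graphs. We consider a hidden field with finitely many states, observed through informative noise. The prediction target is either the field or a local label at each node. All errors are averaged over nodes and over inputs from the model. We prove three results.

- If the interactions are attractive and have bounded strength per node, then L-Shapley converges at a polynomial rate, uniformly over all graphs. No decay of correlations is assumed.
- For finite families of positive interactions with arbitrary unary factors, attractiveness under some ordering of the states is also necessary for uniform convergence on bounded-degree models.
- For attractive models of any strength, the Shapley values admit a polynomial-time approximation scheme.

The main idea is to write the Gibbs variational problem as a *convex* program that keeps the graph structure of the model. A first-order method for this program moves information by one edge per iteration. The random subsets in the Shapley formula then ensure that a nearly optimal solution gives nearly correct predictions.

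Section 2 sets up the problem and Section 3 develops the sampling methods. Section 4 states the theorems and compares them with earlier work, and Section 5 discusses their limits. Proofs are in the appendices.

## 2 Background and preliminaries

### 2.1 Importance scores and Shapley values

Let $G=(V,E)$ be a graph with $V=\{1,\dots,d\}$, and let $\mathcal N_k(A)$ be the set of nodes within distance $k$ of $A\subseteq V$. For features $X=(X_i)_{i\in V}$ and a label $Y$, we use the importance score of [4],
$$v_x(S)=\sum_y \mathbb P(Y=y\mid x)\log \mathbb P(Y=y\mid x_S).$$

Let $S_p$ contain each node independently with probability $p$, independently of everything else. By Owen's formula [21], the Shapley vector of a set function $v$ is
$$\phi(v)=\int_0^1\Psi_p(v)\,dp,\qquad \Psi_p(v)_i=\mathbb E\big[v(S_p\cup\{i\})-v(S_p\setminus\{i\})\big]=\frac{\mathbb E[v(S_p)(\mathbf 1_{i\in S_p}-p)]}{p(1-p)}. \tag{1}$$
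Bessel's inequality gives
$$\|\Psi_p(v)\|_2^2\le \frac{\mathbb E\,v(S_p)^2}{p(1-p)}. \tag{2}$$

Write $\phi_x=\phi(v_x)$. The *L-Shapley estimate* $\hat\phi^k_x(i)$ is the Shapley value of $i$ in the game $S\mapsto v_x(S\cap\mathcal N_k(i))$.

### 2.2 Attractive models

Let $\mathcal A=\{0,\dots,q-1\}$ with $q\ge2$. A function $f$ is *supermodular* if $f(z\vee z')+f(z\wedge z')\ge f(z)+f(z')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

**Definition 1.** An *attractive model* is a distribution on $\mathcal A^V$ of the form
$$\mu(z)=\frac{w(z)}{\mathcal Z},\qquad w(z)=\prod_i h_i(z_i)\prod_C\psi_C(z_C).$$
The unary factors $h_i\ge0$ are arbitrary nonzero functions. Each $C$ is a clique of $G$, each *interaction* $\psi_C$ is strictly positive, and $\log\psi_C$ is supermodular. With $\beta_C=\max\log\psi_C-\min\log\psi_C$, the *strength* of the model is
$$\beta=\max\Big\{1,\ \max_i\sum_{C\ni i}\beta_C\Big\}.$$

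Examples include ferromagnetic Ising models with external fields of either sign, and total-variation priors on gray levels.

We draw a hidden field $Z\sim\mu$. Given $Z$, the features $X_i\in[0,1]$ are independent, and the law of $X_i$ depends only on $Z_i$. We assume they are *informative*: for some $\kappa\in(0,1]$, the means $\theta_i(a)=\mathbb E[X_i\mid Z_i=a]$ satisfy
$$\theta_i(a+1)-\theta_i(a)\ge\kappa. \tag{3}$$
The noiseless case is $X_i=Z_i/(q-1)$.

We consider two prediction problems.

*Field prediction.* The label is $Y=Z$, as in segmentation or denoising. In the noiseless case, the Shapley values divide the negative log-likelihood $-\log\mathbb P(x)$ among the features.

*Node prediction.* Each node $j$ has a label $Y_j$, generated by an arbitrary probability kernel from $(Z_{A_j},X_{A_j})$. Every node lies in at most $b\ge1$ of the sets $A_j$. This covers the hidden state $Y_j=Z_j$, and also the output of a black-box classifier with receptive field $A_j$. Let $v^j_x$ be the score for $Y_j$. Let $\phi^j_x$ and $\hat\phi^{j,k}_x$ in $\mathbb R^d$ be the Shapley vectors of $v_x^j$ and of $S\mapsto v_x^j(S\cap\mathcal N_k(A_j))$.

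Each $X_i$ and each $Y_j$ takes at most $m$ values, where $m\ge q$.

### 2.3 The challenge with local approximation

The bound in [4, Theorem 1] is at least the mutual information between a feature and the complement of its neighborhood. In a model with long-range order, this does not vanish as $k$ grows. One might instead cut the graph into small pieces, but on an expander this removes a constant fraction of the edges. Theorem 2 shows that the difficulty is real: distant features can determine a variable that its neighborhood leaves uncertain.

## 3 Methods

### 3.1 Sampling as supermodular maximization

Fix a large integer $K$, and let $\omega$ be uniform on $\Omega=\{1,\dots,K\}^d$.

**Definition 2.** A *policy* for node $i$ is a function $\zeta_i:\Omega\to\operatorname{supp}h_i$ that depends only on $\omega_1,\dots,\omega_i$ and is nondecreasing in $\omega_i$. The value of $\zeta=(\zeta_i)_{i\in V}$ is
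$$J(\zeta)=\sum_C\mathbb E\log\psi_C(\zeta_C)+\sum_i\Phi_i(\zeta_i),\qquad \Phi_i(\zeta_i)=\mathbb E\log h_i(\zeta_i)+H(\zeta_i\mid\omega_{<i}),$$
where $H$ is Shannon entropy.

Policies are closed under pointwise maximum and minimum.

**Lemma 1.** Every term of $J$ is supermodular. Moreover,
$$J(\zeta)\le\log\mathcal Z-\mathrm{KL}(\operatorname{law}(\zeta)\,\|\,\mu),$$
and $\max J\to\log\mathcal Z$ as $K\to\infty$.

The entropy has thus become a sum of single-node terms, and the only terms that couple different nodes are the original interactions.

### 3.2 A local sampler and a batched sampler

Applying a first-order method to the Lovász extension of $J$ gives a sampler that depends locally on the unary factors.

**Proposition 1.** Fix attractive interactions of strength $\beta$ and finitely many choices $h$ of the unary factors, and let $\mu^h$ denote the resulting models. For each $k\ge1$, there are random vectors $\xi^h\in\mathcal A^V$ on a common probability space such that:

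1. $\xi_i^h=\xi_i^{h'}$ whenever $h$ and $h'$ agree on $\mathcal N_k(i)$;
2. $\mathrm{KL}(\operatorname{law}(\xi^h)\,\|\,\mu^h)\le 2q\beta d/k$.

Policies are exponentially large objects. To obtain an algorithm, we reveal the nodes in a bounded number of random batches. Running times count exact real operations and calls to an oracle for $\sum_C\log\psi_C$. The unary factors and observation laws are given explicitly.

**Proposition 2.** For every $\delta>0$, there is a randomized algorithm that, given any attractive model $\mu$, outputs a sample from a law $\nu$ with $\mathrm{KL}(\nu\,\|\,\mu)\le\delta d$. It runs in time $C(\delta,q)\,d^{O(1)}$.

### 3.3 From relative entropy to predictions

An error of $\delta d$ in relative entropy is normally too large to control marginals, since it allows a sampler to choose the wrong phase. This changes once a random subset of the features has been observed. Write $O=(S_p,X_{S_p})$, and let $\mu_O$ be the posterior law of $Z$. It is an attractive model with the same interactions as $\mu$.

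**Proposition 3.** Assume (3) and let $p\in(0,1]$. If $\nu_O$ is any law depending on $O$ with $\mathbb E\,\mathrm{KL}(\nu_O\,\|\,\mu_O)\le\delta d$, then
$$\frac1d\sum_j\mathbb E\,\mathrm{TV}\big(\nu_O|_{A_j},\,\mu_O|_{A_j}\big)\le\frac{6b}{\kappa}\sqrt{\frac\delta p}.$$

## 4 Properties

### 4.1 Approximation of the Shapley value

**Theorem 1.** There is an absolute constant $C$ with the following property. Consider an attractive model of strength $\beta$ on any graph, with features satisfying (3), and let $k\ge2$.

(a) For field prediction,
$$\frac1d\sum_i\mathbb E\,\big|\hat\phi^k_X(i)-\phi_X(i)\big|\le \frac{C}{\kappa}\sqrt{\frac{q\beta}{k}}\,\log^2(mk).$$

(b) For node prediction,
$$\frac1d\sum_j\mathbb E\,\big\|\hat\phi^{j,k}_X-\phi^j_X\big\|_2^2\le \frac{Cb}{\kappa}\sqrt{\frac{q\beta}{k}}\,\log^2(mk).$$

Part (b) controls the entire attribution vector of a typical node, including the features outside its neighborhood. On graphs of bounded degree and for fixed model parameters, part (a) gives any fixed average accuracy with $O(d)$ evaluations of the score.

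### 4.2 Relating locality to attractiveness

Let $\Gamma$ be a finite set of strictly positive functions of two or more arguments in $\mathcal A$. A *$\Gamma$-model of degree $\Delta$* is a normalized product of arbitrary nonnegative unary factors and members of $\Gamma$. Each member of $\Gamma$ is applied to distinct variables, and each variable occurs in at most $\Delta$ non-unary factors. The graph joins variables that share a factor.

For noiseless field prediction, let $e_{\Gamma,\Delta}(k)$ be the supremum of $d^{-1}\sum_i\mathbb E|\hat\phi_X^k(i)-\phi_X(i)|$ over all such models.

**Theorem 2.** Exactly one of the following holds.

(i) Some total order on $\mathcal A$ makes $\log\psi$ supermodular for every $\psi\in\Gamma$. In this case $e_{\Gamma,\Delta}(k)=O(k^{-1/2}\log^2k)$ for every $\Delta$.

(ii) There are $\Delta$ and $c>0$ such that $e_{\Gamma,\Delta}(k)\ge c$ for every $k$.

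The ferromagnetic Ising interaction is in case (i) at every temperature. The antiferromagnetic Ising interaction is in case (ii), and so is the ferromagnetic Potts interaction with $q\ge3$. The same dividing line separates tractable from NP-hard maximum a posteriori estimation when all unary factors are allowed [15].

### 4.3 Computing the Shapley value

Theorem 1 takes the score as given. The next result also accounts for the inference needed to evaluate it.

**Theorem 3.** For every $\varepsilon>0$, there is a randomized algorithm with the following guarantee. Given an attractive model with features satisfying (3), access to the label kernels, and an input $X$ drawn from the model, it outputs vectors $\tilde\phi^1,\dots,\tilde\phi^d$ with
$$\frac1d\sum_j\mathbb E\,\|\tilde\phi^j-\phi^j_X\|_2^2\le\varepsilon.$$
It evaluates each kernel at most $C'd$ times and runs in time $C'd^{O(1)}$. The exponent is absolute, and $C'$ depends only on $\varepsilon,q,m,b,\kappa$.

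When $Y_j=Z_j$, the entries $\tilde\phi^j(j)$ approximate the Shapley values for field prediction with average squared error at most $\varepsilon$.

Neither the graph nor $\beta$ enters this bound. In particular, a single interaction on all of $V$ is allowed, so the theorem covers every strictly positive log-supermodular prior.

### 4.4 Connections with related work

**Shapley values.** The bound of [4] holds feature by feature and for any label, but it assumes that long-range dependence is small. The more recent bound of [26] is likewise stated in terms of the nonlocal interaction. Exact algorithms for conditional Shapley values cover particular predictors under chain-structured distributions [18]; see [19] for other variants. The exact problem is already hard under naive Bayes distributions [25].

**Local inference.** El Alaoui and Montanari [8] show that local estimation with side information is nearly optimal on amenable graphs, and can fail on random regular graphs. Yu and Polyanskiy [27] prove that the boundary is irrelevant for symmetric Ising models on trees. Rebeschini and van Handel [22] show that monotone fields that already mix still do so after conditioning.

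In the noiseless case, $\sum_i\mathbb E\phi_X(i)=H(Z)$, so Theorem 1 also expresses the entropy per node through local marginals. Austin and Podder [2] prove such a formula on locally tree-like graphs under strong spatial mixing. For attractive models, Theorem 1 needs neither a mixing assumption nor a geometric one.

**Attractive models.** The partition function of a ferromagnetic Ising model can be approximated efficiently when the fields have one sign [13]. With mixed signs, the problem is as hard as approximately counting independent sets in bipartite graphs [10]. This does not conflict with Proposition 2, whose error is measured per node. The variational methods of [7, 23] give one-sided bounds on the partition function.

**Borrowed ideas.** Lemma 1 is close to the transport and stochastic proofs of the four functions theorem [11, 12]. Csóka [6] showed that maximum flows and minimum cuts can be approximated locally, and the iteration we use is that of Chambolle and Pock [3]. Random batching appears in parallel sampling [1], and sampled scenario trees appear in [14]. Proposition 3 is a transportation inequality in the style of Marton [17]. The proof of Theorem 2 uses the tournament argument of [5, 15] and the gap between local and optimal decoding familiar from coding theory [20].

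## 5 Discussion

Attractive interactions make Shapley values local on average on every graph, and among finite positive families with arbitrary unary factors they are the only ones that do.

Our guarantees concern the average node and inputs drawn from the model. They do not cover the worst node, adversarial inputs, or a single label that depends arbitrarily on all the features. We do not know whether the exponent $1/2$ in Theorem 1 is optimal. The constant in Theorem 3 grows very quickly as $\varepsilon$ decreases, so that theorem is a statement about complexity rather than a practical procedure.

## A Proofs of the sampling results

Besides standard entropy and concentration inequalities, we use four results.

- **FKG [9].** Under an attractive model, any two nondecreasing functions have nonnegative covariance.
- **Lovász [16].** If $f$ is a submodular function on the subsets of a finite set, with values in $\mathbb R\cup\{+\infty\}$, then $\hat f(x)=\int_0^1f(\{e:x_e>t\})\,dt$ is its convex envelope on the unit cube.
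- **Marton [17].** A law $\rho$ and a product law $\rho'$ on $n$ coordinates have a coupling with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\rho\|\rho')/2}$.
- **Schrijver [24].** A submodular function on a lattice of sets described by explicit implications can be minimized in strongly polynomial oracle time.

Let $Q=\{u\in[0,1]^{q-1}:u_1\ge\dots\ge u_{q-1}\}$, and put $[u]_t=\#\{a:u_a>t\}\in\mathcal A$. For $t$ uniform on $[0,1)$, the variable $[u]_t$ has tail probabilities $u$. With $u_0=1$ and $u_q=0$, its entropy is
$$H(u)=-\sum_{a=0}^{q-1}(u_a-u_{a+1})\log(u_a-u_{a+1}).$$
Each summand is a concave function of a difference of two coordinates. Hence $H$ is supermodular on $Q$.

### A.1 Proof of Lemma 1

The interaction terms are supermodular by assumption, and the unary terms are modular. For the entropy term, fix $\omega_{<i}$ and put $u_a(\zeta_i)=\mathbb P(\zeta_i\ge a\mid\omega_{<i})$. The sets $\{\omega_i:\zeta_i\ge a\}$ are upper intervals of $\{1,\dots,K\}$, so $\zeta_i\mapsto u(\zeta_i)$ preserves maxima and minima. Thus $H(\zeta_i\mid\omega_{<i})=\mathbb E H(u(\zeta_i))$ is supermodular.

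Since $\zeta_{<i}$ is a function of $\omega_{<i}$, the chain rule gives $\sum_iH(\zeta_i\mid\omega_{<i})\le H(\zeta)$. Therefore
$$J(\zeta)\le\mathbb E\log w(\zeta)+H(\zeta)=\log\mathcal Z-\mathrm{KL}(\operatorname{law}(\zeta)\,\|\,\mu).$$

For the last claim, round the conditional tails $\mu(Z_i\ge a\mid Z_{<i})$ down to multiples of $1/K$. States of probability zero keep probability zero. Given $\zeta_{<i}$, generate $\zeta_i$ from $\omega_i$ by the quantile function of the rounded law. Equality then holds in the last display, and the relative entropy tends to zero as $K\to\infty$. ∎

### A.2 Proof of Proposition 1

Choose $K$ so that $\max J\ge\log\mathcal Z-2\beta d/k$ for each of the finitely many $h$. Discard any constant interactions.

**Step 1: a convex program.** Identify a policy $\zeta_i$ with the set $\{(\omega,a):\zeta_i(\omega)\ge a\}$, where $1\le a\le q-1$. Extend $-\Phi_i$ by $+\infty$ to all other sets. Let $G_i$ be its Lovász extension, set to $+\infty$ outside the unit cube. This is a polyhedral convex function, and it depends on $h$ only through $h_i$. If $G_i(x_i)<\infty$, then $x_i(\omega)\in Q$ for all $\omega$, and $[x_i]_t$ is a policy for all $t\in[0,1)$.

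Similarly, $f_C(u)=-\int_0^1\log\psi_C([u]_t)\,dt$ is convex on $Q^C$. This polytope is a union of full-dimensional simplices, one for each maximal chain in $\mathcal A^C$. On each simplex $f_C$ is affine, with constant term $f_C(0)$ and with slopes given by the increments of $-\log\psi_C$ along the chain. By convexity, $f_C$ is the maximum of these affine functions. Hence
$$f_C(u)=f_C(0)+\beta_C\max_{y\in P_C}\langle y,u\rangle$$
for a polytope $P_C$ whose points have all coordinates in $[-1,1]$.

For $y=(y_C(\omega))$ with $y_C(\omega)\in P_C$, define
$$B(x,y)=\sum_C\beta_C\,\mathbb E\langle y_C,x_C\rangle,\qquad L(x,y)=\sum_iG_i(x_i)+B(x,y)+\sum_Cf_C(0).$$
Then, whenever all $G_i(x_i)$ are finite,
$$\max_yL(x,y)=-\int_0^1J([x]_t)\,dt. \tag{4}$$

We use the norms $\|x\|^2=\sum_i\mathbb E|x_i|^2$ and $\|y\|^2=\sum_C\beta_C\mathbb E|y_C|^2$, where $|\cdot|$ is Euclidean. Feasible points satisfy $\|x\|^2\le(q-1)d$ and $\|y\|^2\le(q-1)\beta d$. By Cauchy–Schwarz, $|B(x,y)|\le\sqrt\beta\,\|x\|\|y\|$ for all $x,y$. Consequently the quadratic form
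$$D(x,y)=\tfrac\beta2\|x\|^2+\tfrac12\|y\|^2-B(x,y)$$
satisfies $0\le D(x,y)\le\beta\|x\|^2+\|y\|^2$.

**Step 2: a local iteration.** Start from $x^0=0$ and $y^0=0$, and set
$$x^{n+1}=\arg\min_x\Big\{\sum_iG_i(x_i)+B(x,y^n)+\tfrac\beta2\|x-x^n\|^2\Big\},$$
$$y^{n+1}=\arg\max_{y\text{ feasible}}\Big\{B(2x^{n+1}-x^n,y)-\tfrac12\|y-y^n\|^2\Big\}.$$
Both optimizers are unique. The first problem separates over nodes, and the second over interactions. By induction, $x_i^n$ depends on $h$ only through $\mathcal N_{n-1}(i)$.

For feasible $(x,y)$, strong convexity of the two problems gives
$$\sum_i\big(G_i(x_i^{n+1})-G_i(x_i)\big)+B(x^{n+1}-x,y^n)\le\tfrac\beta2\big(\|x-x^n\|^2-\|x-x^{n+1}\|^2-\|x^{n+1}-x^n\|^2\big),$$
$$B(2x^{n+1}-x^n,y-y^{n+1})\le\tfrac12\big(\|y-y^n\|^2-\|y-y^{n+1}\|^2-\|y^{n+1}-y^n\|^2\big).$$
Adding these and collecting the bilinear terms yields
$$L(x^{n+1},y)-L(x,y^{n+1})\le D(x-x^n,y-y^n)-D(x-x^{n+1},y-y^{n+1})-D(x^{n+1}-x^n,y^{n+1}-y^n).$$
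Let $\bar x,\bar y$ be the averages of iterates $1,\dots,k$. Summing over $n$ and using convexity, we obtain
$$L(\bar x,y)-L(x,\bar y)\le D(x,y)/k\le 2(q-1)\beta d/k.$$

**Step 3: rounding.** Take $x$ to be the indicator of an optimal policy, and maximize over $y$. By (4) and the choice of $K$,
$$\int_0^1J([\bar x]_t)\,dt\ge\log\mathcal Z-2q\beta d/k.$$
Put $\xi_i^h=[\bar x_i(\omega)]_t$, with $\omega$ and $t$ independent and uniform. Locality follows from Step 2. The entropy bound follows from Lemma 1 and the convexity of relative entropy. ∎

### A.3 Proof of Proposition 2

We use parameters $\lambda\ge1$ and $N,K,M\in\mathbb N$. Give the nodes independent uniform times in $[0,1]$, and let the batch $V_n$ contain those with times in $((n-1)/N,n/N]$. A *control* for $V_n$ assigns to each $i\in V_n$ a vector $u_i\in Q$ whose entries are multiples of $1/K$.

Write $s_{<n}$ for a configuration on the batches before $V_n$. Define
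$$W_N(s)=\max_z\{\log w(z)-\lambda\|z-s\|_1\},$$
$$W_{n-1}(s_{<n})=\max_u\Big\{\sum_{i\in V_n}H(u_i)+\mathbb E_t\,W_n\big(s_{<n},([u_i]_{t_i})_{i\in V_n}\big)\Big\}, \tag{5}$$
where the $t_i$ are independent and uniform. Each $W_n$ is $\lambda$-Lipschitz in the $\ell_1$ norm.

**Step 1: the value is nearly $\log\mathcal Z$.** Let $Z\sim\mu$ and
$$D_n=\sum_{i\in V_n}H(Z_i\mid Z_{<n})-H(Z_{V_n}\mid Z_{<n}).$$
This is the mean relative entropy between the conditional law of $Z_{V_n}$ and the product of its marginals.

The function $g_i(p)=\mathbb E\,H(Z_i\mid Z_{S_p\setminus\{i\}})$ is nonincreasing, with values in $[0,\log q]$. The chain rule in the order of the times gives $H(Z)=\sum_i\int_0^1g_i$. Hence
$$\mathbb E\sum_nD_n=\sum_i\Big(\frac1N\sum_{n=1}^Ng_i\big(\tfrac{n-1}N\big)-\int_0^1g_i\Big)\le\frac{d\log q}N.$$

In (5), take $s_{<n}=Z_{<n}$ and let $u$ be the rounded conditional marginals. Rounding changes each entropy by at most some $e_K$, where $e_K\to0$ for fixed $q$. It changes each $[u_i]_{t_i}$ by at most $q/K$ in mean. For fixed batches, Marton's inequality gives
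$$\mathbb EW_{n-1}(Z_{<n})\ge H(Z_{V_n}\mid Z_{<n})+\mathbb EW_n(Z_{\le n})-\lambda q\sqrt{|V_n|D_n}-|V_n|(e_K+\lambda q/K).$$
Sum over $n$, use $W_N\ge\log w$, and average over the batches. By Cauchy–Schwarz,
$$\mathbb EW_0\ge\log\mathcal Z-d\big(\lambda q\sqrt{(\log q)/N}+e_K+\lambda q/K\big). \tag{6}$$

**Step 2: sampled scenarios.** For each $n$, draw $M$ independent copies of $(t_i)_{i\in V_n}$. Define $\widehat W_n$ by recursion (5), with $\mathbb E_t$ replaced by the average over these copies.

Let $\Xi$ be the largest error made by this replacement when applied to the true $W_n$, over all $n$, $s_{<n}$ and $u$. There are at most $Nq^d(K+1)^{qd}$ such triples. Each average depends on at most $Md$ independent variables, and each variable affects it by at most $\lambda q/M$. The bounded differences inequality gives
$$\mathbb E\,\Xi\le\lambda qd\sqrt{\log(2Nq(K+1)^q)/M}. \tag{7}$$
By induction, $|\widehat W_n-W_n|\le(N-n)\Xi$. An empirically optimal control is therefore within $2N\Xi$ of optimal in (5).

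**Step 3: the algorithm.** For $n=1,\dots,N$, compute an empirically optimal control at the current $s_{<n}$, breaking ties deterministically. Draw $s_{V_n}$ from it using fresh randomness. Finally, output a maximizer $z$ in the definition of $W_N(s)$.

Condition on the batches and scenarios. Then $H(s)=\mathbb E\sum_iH(u_i)$, so Step 2 gives
$$H(s)+\mathbb EW_N(s)\ge W_0-2N^2\Xi.$$
The Gibbs variational inequality gives
$$H(s\mid z)\le\lambda\,\mathbb E\|s-z\|_1+d\log\sum_{l\in\mathbb Z}e^{-\lambda|l|}\le\lambda\,\mathbb E\|s-z\|_1+4de^{-\lambda}.$$
Since $H(z)\ge H(s)-H(s\mid z)$, we conclude that
$$\mathrm{KL}(\operatorname{law}(z)\,\|\,\mu)=\log\mathcal Z-\mathbb E\log w(z)-H(z)\le\log\mathcal Z-W_0+2N^2\Xi+4de^{-\lambda}.$$
Remove the conditioning by convexity, and apply (6) and (7). Choosing $\lambda,N,K,M$ large, in this order and depending only on $\delta$ and $q$, makes the bound at most $\delta d$.

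**Step 4: running time.** Unroll the empirical recursion into a tree with at most $M^N$ leaves. Finding a control is then one maximization, over a control at each internal vertex and a configuration in $\prod_i\operatorname{supp}h_i$ at each leaf.

Apart from modular terms, the objective is a positive combination of terms $\log w(z)$, $H(u_i)$ and
$$-|z_i-[u_i]_t|=-\sum_a\big|\mathbf 1\{z_i\ge a\}-\mathbf 1\{u_{i,a}>t\}\big|.$$
All of these are supermodular. The domain is described by explicit implications among $C(\delta,q)\,d$ threshold bits, so Schrijver's algorithm applies. ∎

### A.4 Proof of Proposition 3

We may assume $0<\delta\le2p$, since otherwise the claim is trivial. Put
$$T(z)=\sum_i\theta_i(z_i),\qquad \widehat T=\frac1p\sum_{i\in S_p}X_i,\qquad \Lambda(t)=\log\mu_O\big(e^{t(T-\mu_O(T))}\big).$$
Given $Z$, the difference $T(Z)-\widehat T$ is a sum of $d$ independent centered terms. Each has absolute value and variance at most $1/p$. Also, $\widehat T$ is a function of $O$, and $\mathbb E\widehat T=\mathbb E\mu_O(T)$. By Jensen's inequality and the bound $e^s\le1+s+s^2$ for $|s|\le1$,
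$$\mathbb E\Lambda(t)=\mathbb E\log\mu_O\big(e^{t(T-\widehat T)}\big)\le\log\mathbb Ee^{t(T(Z)-\widehat T)}\le t^2d/p\qquad(|t|\le p). \tag{8}$$

Now fix $O$. Choose events $E_j$, depending only on $z_{A_j}$, such that $\nu_O(E_j)-\mu_O(E_j)$ equals the $j$th total variation distance. Put $g=(\kappa/b)\sum_j\mathbf 1_{E_j}$. By (3), both $T+g$ and $T-g$ are nondecreasing.

For $\eta>0$, let $\mu_+,\mu_-,\mu_g$ be the tilts of $\mu_O$ by $e^{\eta T},e^{-\eta T},e^{\eta g}$. The first two are attractive models. The density of $\mu_g$ is nonincreasing with respect to $\mu_+$ and nondecreasing with respect to $\mu_-$. By FKG, $\mu_g$ lies between $\mu_-$ and $\mu_+$ in stochastic order, and so does $\mu_O$. Writing $2g=(T+g)-(T-g)$, we obtain
$$\mu_g(g)-\mu_O(g)\le\mu_+(T)-\mu_-(T)=\Lambda'(\eta)-\Lambda'(-\eta).$$
Logarithmic moment generating functions are convex, and $\Lambda\ge0$. Hence
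$$\log\mu_O\big(e^{\eta(g-\mu_O(g))}\big)\le\eta\big(\mu_g(g)-\mu_O(g)\big)\le\Lambda(2\eta)+\Lambda(-2\eta).$$
For $\eta\le p/2$, the Gibbs variational inequality and (8) give
$$\mathbb E[\nu_O(g)-\mu_O(g)]\le\delta d/\eta+8\eta d/p.$$
Taking $\eta=\sqrt{p\delta/8}$ bounds the right side by $6d\sqrt{\delta/p}$. ∎

## B Proofs of the theorems

### B.1 Proof of Theorem 1

We first pass from total variation to logarithmic scores.

**Lemma 2.** Let $Y$ take at most $m\ge2$ values. Let $\pi$ and $\pi'$ be its conditional laws given $\sigma$-fields $\mathcal F\supseteq\mathcal F'$, and put $\tau=\mathbb E\,\mathrm{TV}(\pi,\pi')$. For $r\in\{1,2\}$ and $k\ge2$,
$$\mathbb E\,\Big|\log\frac{\pi(Y)}{\pi'(Y)}\Big|^r\le(4\tau+10/k)\log^r(mk).$$

*Proof.* Put $R=\pi(Y)/\pi'(Y)$ and $t=\log(mk)\ge1$. We have $\min\{1,|\log R|\}\le2|1-1/R|$ and $\mathbb E|1-1/R|\le2\tau$. So the event $|\log R|\le t$ contributes at most $4\tau t^r$.

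Next, $\mathbb E[1/R]\le1$ and $\mathbb P(\pi'(Y)<e^{-s})\le me^{-s}$. Hence $\mathbb P(|\log R|>s)\le(m+1)e^{-s}$. Integrating this tail bounds the remaining contribution by $5t^r(m+1)e^{-t}\le10t^r/k$. ∎

Fix $p$. Let $\pi_j$ be the law of $Y_j$ given $O$, and let $\pi_j'$ be its law given the part of $O$ in $\mathcal N_k(A_j)$.

The $i$th unary factor of $\mu_O$ depends only on the observation at $i$, and $O$ takes finitely many values. Proposition 1 therefore supplies laws $\nu_O$ with $\mathrm{KL}(\nu_O\|\mu_O)\le2q\beta d/k$, whose marginals on $A_j$ depend only on the observations in $\mathcal N_k(A_j)$.

Starting from $\nu_O$, draw the unobserved features in $A_j$ and then the label. Call the resulting law $\tilde\pi_j$. The same procedure started from $\mu_O$ gives $\pi_j$, so
$$\mathrm{TV}(\tilde\pi_j,\pi_j)\le\mathrm{TV}(\nu_O|_{A_j},\mu_O|_{A_j}).$$
Now $\tilde\pi_j$ is a function of the local observations, and $\pi_j'$ is the conditional mean of $\pi_j$ given them. By Jensen's inequality, $\mathbb E\,\mathrm{TV}(\tilde\pi_j,\pi_j')\le\mathbb E\,\mathrm{TV}(\tilde\pi_j,\pi_j)$. The triangle inequality and Proposition 3 yield
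$$\frac1d\sum_j\mathbb E\,\mathrm{TV}(\pi_j,\pi_j')\le\frac{17\rho}{\sqrt p},\qquad\rho=\frac b\kappa\sqrt{\frac{q\beta}k}. \tag{9}$$
Note that $1/k\le\rho$.

**Case 1: field prediction.** For $i\notin S$, Bayes' rule gives
$$v_x(S\cup\{i\})-v_x(S)=\mathbb E[\log\mathbb P(x_i\mid Z_i)\mid x]-\log\mathbb P(x_i\mid x_S). \tag{10}$$
The first term does not depend on $S$. With $S=S_p\setminus\{i\}$, formula (1) therefore gives
$$\mathbb E|\hat\phi_X^k(i)-\phi_X(i)|\le\int_0^1\mathbb E\,\Big|\log\frac{\mathbb P(X_i\mid X_S)}{\mathbb P(X_i\mid X_{S\cap\mathcal N_k(i)})}\Big|\,dp.$$
Apply (9) with $Y_i=X_i$, $A_i=\{i\}$ and $b=1$. After conditioning the $i$th term on $i\notin S_p$, the average total variation distance is at most
$$\min\Big\{1,\frac{17\rho}{\sqrt p\,(1-p)}\Big\}.$$
Splitting the integral at $1-1/k$ shows that this integrates to $O(\rho\log k)$. Lemma 2 with $r=1$ proves (a).

**Case 2: node prediction.** The difference $v_X^j(S_p)-v_X^j(S_p\cap\mathcal N_k(A_j))$ is the conditional mean of $\log(\pi_j(Y_j)/\pi_j'(Y_j))$ given $(X,S_p)$. By Jensen's inequality, Lemma 2 and (9), its mean square averaged over $j$ is $O(\rho\,p^{-1/2}\log^2(mk))$. Then (1), (2) and Minkowski's inequality give
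$$\Big(\frac1d\sum_j\mathbb E\|\hat\phi_X^{j,k}-\phi_X^j\|_2^2\Big)^{1/2}\le C\sqrt\rho\,\log(mk)\int_0^1p^{-3/4}(1-p)^{-1/2}\,dp.$$
The integral is finite, which proves (b). ∎

### B.2 Proof of Theorem 2

If a suitable order exists, Theorem 1(a) applies with $\kappa=1/(q-1)$ and $\beta=O(\Delta)$. This gives (i) and excludes (ii). We now assume that no such order exists and prove (ii).

A *gadget* is a product of allowed factors, regarded as a function of some terminal variables after its private variables are summed out. Private variables remain features of the final model.

**Step 1: couplings of both signs.** Unary factors can fix all but two arguments of a member of $\Gamma$. Let $g$ range over the resulting two-variable functions and their transposes. For ordered pairs $e=(a,a')$ and $f=(c,c')$ of distinct states, put
$$D_g(e,f)=\log\frac{g(a,c)\,g(a',c')}{g(a,c')\,g(a',c)}.$$
Join $e$ and $f$ if $D_g(e,f)>0$ for some $g$. This relation is symmetric, and is preserved when both pairs are reversed.

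We claim that some pair is connected to its own reversal. If not, reversal matches the connected components in distinct pairs. Choosing one component from each match defines a tournament on $\mathcal A$, and $D_g(e,f)\ge0$ for all its arcs $e,f$.

For fixed $f$, the values $D_g(e,f)$ sum to zero along any directed cycle. So $D_g$ vanishes whenever either argument lies within a strongly connected component of the tournament. Order $\mathcal A$ so that arcs between different strong components point downward. All mixed differences of every $\log\psi$ are then nonnegative. On a product of chains this is supermodularity, contrary to our assumption. The claim follows.

Restrict two variables to the pairs $e$ and $f$, and encode them as spins $\sigma,\sigma'\in\{\pm1\}$, with the first state of each pair as $+1$. After cancelling unary terms, $g$ is proportional to $e^{J\sigma\sigma'}$ with $J=D_g(e,f)/4$.

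Two couplings $J,J'$ in series, with field $t$ on the middle spin, give the coupling
$$\frac14\log\frac{\cosh2t+\cosh2(J+J')}{\cosh2t+\cosh2(J-J')},$$
again after cancelling unary terms. It has the sign of $JJ'$, is continuous in $t$, and tends to zero as $t\to\infty$.

The path from a pair to its reversal thus gives a negative coupling between two identically encoded spins. Two or three copies in series give all sufficiently small nonzero couplings of either sign. Fix $J>0$ such that both $J$ and $-J$ are available.

**Step 2: noisy parity gates.** For each of the four vectors $s\in\{\pm1\}^3$ with $s_1s_2s_3=1$, take a private spin with field $t$ and couple it to $\sigma_l$ with strength $s_lJ$, for $l=1,2,3$. The logarithm of the resulting gadget is
$$\sum_s\log2\cosh\Big(t+J\sum_ls_l\sigma_l\Big)=\text{constant}+K\sigma_1\sigma_2\sigma_3,$$
since the linear and quadratic terms cancel. Here $K$ is a positive multiple of a third difference of $\log\cosh$, so $K>0$ when $t<-3J$. The sum of this gadget over $\sigma_3$ is constant. It therefore acts as a gate whose output $\sigma_3$ has conditional mean $\sigma_1\sigma_2\tanh K$.

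**Step 3: the model.** Take $n$ input spins $U_1,\dots,U_n$ and $Dn$ independent uniform triples in $\{1,\dots,n\}^3$. Put $\Delta_0=9D^2$. Delete every triple that has a repeated entry, or an entry lying in more than $\Delta_0$ triples. By Markov's inequality, the expected fraction deleted is at most $1/D+3/n$.

For each remaining triple $c$, use two gates to produce a noisy copy $R_c$ of the product $U^c$ of its inputs. Attach $M$ leaf spins to $R_c$ by couplings $J$. The *fan* of $c$ consists of $R_c$, the leaves, and the private variables of these couplings. The other new variables form its *core*, whose size $A$ depends only on $\Gamma$.

In this model the inputs are independent and uniform, and the gadgets of different triples are independent given $U$. The conditional law of a fan depends only on $U^c$. Each leaf has conditional mean $\alpha U^c$, where $\alpha=\tanh^2K\,\tanh J>0$.

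We will choose $D$ and then $M$ depending only on $\Gamma$. The degree is then bounded, and the inputs form at least a constant fraction of the variables. In the next two steps, $p\in[1/M,2/M]$, and averages include the random triples.

**Step 4: distant features determine the inputs.** Let $O_c$ be the first leaf spin of $c$ that lies in $S_p$, or zero if there is none. Its conditional mean is $\alpha'U^c$ with $\alpha'\ge\alpha/2$. For the analysis, simulate $O_c$ in the same way for deleted triples.

Given $U$ and $u\in\{\pm1\}^n$, the $Dn$ variables $O_cu^c$ are independent and lie in $[-1,1]$. Their mean is $\alpha'r(u)^3$, where $r(u)=n^{-1}\sum_au_aU_a$. By Hoeffding's inequality, the expected maximum over $u$ of the deviation of their average is at most $2/\sqrt D$.

Let $\hat u$ maximize $\sum_cO_cu^c$ over the retained triples. Comparing it with $U$ gives
$$\alpha'\,\mathbb E[1-r(\hat u)^3]\le4/\sqrt D+2/D+6/n.$$
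Since $1-r^3\ge\frac34(1-r)$ on $[-1,1]$, we can fix $D$ so that $\hat u$ has expected error fraction at most $0.01$ for large $n$. This estimator uses only leaves. Fano's inequality gives
$$\frac1n\sum_a\mathbb E\,H(U_a\mid X_{S_p\setminus\{a\}})\le0.1\log2. \tag{11}$$

**Step 5: nearby features do not.** Fix $k$ and an input $a$. The triples reachable from $a$ in at most $k$ steps form a hypertree with probability $1-o(1)$ as $n\to\infty$, because a sparse random hypergraph has a bounded expected number of short cycles and a bounded expected number of inputs near them. The inputs and gadgets of these triples contain $\mathcal N_k(a)$. Root the hypertree at $a$ and write $S=S_p\setminus\{a\}$.

Within the hypertree, reveal all products $U^c$, all inputs in $S$, and all inputs of triples whose core meets $S$. Given this information, $X_{S\cap\mathcal N_k(a)}$ is independent of $U$.

Working up from the leaves, call an input *solved* if it lies in $S$, or if one of its child triples has a core meeting $S$ or has both of its other inputs solved.

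Suppose $a$ is unsolved. Select $a$, and recursively select one unsolved lower input in each child triple of a selected input. Flipping the selected inputs preserves everything revealed. Hence $U_a$ is still uniform.

If the inputs one level down are each solved with probability at most $x$, then an input is solved with probability at most $p+\Delta_0(Ap+x^2)$. Take $x=1/(2\Delta_0)$, and choose $M$ so that $2(1+\Delta_0A)/M\le x/2$. By induction, every input is solved with probability at most $x\le1/2$. Therefore
$$\mathbb E\,H(U_a\mid X_{S\cap\mathcal N_k(a)})\ge(1/2-o(1))\log2. \tag{12}$$

**Step 6: conclusion.** By (1) and (10),
$$\mathbb E[\hat\phi^k_X(a)-\phi_X(a)]=\int_0^1\mathbb E\big[H(U_a\mid X_{S\cap\mathcal N_k(a)})-H(U_a\mid X_S)\big]\,dp.$$
The integrand is nonnegative. By (11) and (12), the average of the integral over inputs is at least $(\log2)/(3M)$ for large $n$. Some realization of the triples attains this bound. Since the inputs form a constant fraction of the variables, (ii) follows. ∎

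### B.3 Proof of Theorem 3

Fix small $p_0,\gamma,\delta>0$ and a large integer $R$. Given $x$ and $S$, use Proposition 2 to draw $R$ approximate samples of $Z$ given $x_S$. Complete each sample by drawing the missing features, evaluate the label kernels, and average. This gives estimates $\hat\pi_j^S$ of $\pi_j^S=\mathbb P(Y_j=\cdot\mid x_S)$.

For $S=S_p$ with $p_0\le p\le1$, Proposition 3 gives
$$\frac1d\sum_j\mathbb E\,\mathrm{TV}(\hat\pi_j^S,\pi_j^S)\le\tau:=\frac{6b}\kappa\sqrt{\delta/p_0}+\sqrt{m/R}.$$
Define
$$\tilde v^j(S)=\sum_y\hat\pi_j^V(y)\log\max\{\hat\pi_j^S(y),\gamma\},$$
and let $v_\gamma^j$ be the same expression with exact probabilities.

Jensen's inequality and the bound $u\log^2u\le1$ on $[0,1]$ give
$$\mathbb E\,v_X^j(S)^2\le m,\qquad\mathbb E\big(v^j_\gamma(S)-v_X^j(S)\big)^2\le m\gamma.$$
Also, $|\tilde v^j(S)-v_\gamma^j(S)|$ is at most $1/\gamma$, and at most
$$\frac{2\,\mathrm{TV}(\hat\pi_j^V,\pi_j^V)+\mathrm{TV}(\hat\pi_j^S,\pi_j^S)}{\gamma}.$$
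It follows that
$$\frac1d\sum_j\mathbb E\big(\tilde v^j(S_p)-v_X^j(S_p)\big)^2\le2m\gamma+6\tau/\gamma^2.$$

Let $\tilde\phi^j$ be the average of $n$ copies, independent given $X$, of
$$\mathbf 1\{p_0\le p\le1-p_0\}\ \tilde v^j(S_p)\,\frac{\mathbf 1_{S_p}-p\mathbf 1}{p(1-p)},$$
with $p$ uniform on $[0,1]$. By (1), (2) and Minkowski's inequality,
$$\Big(\frac1d\sum_j\mathbb E\|\tilde\phi^j-\phi_X^j\|_2^2\Big)^{1/2}\le6\sqrt{mp_0}+4\sqrt{2m\gamma+6\tau/\gamma^2}+\sqrt{\frac{2d}{n\gamma^2p_0}}.$$
The three terms come from truncating the integral, estimating the score, and sampling. Choose $p_0$ and $\gamma$, then $\delta$ and $R$, and finally $n$ proportional to $d$, so that each term is at most $\sqrt\varepsilon/3$. The algorithm calls the sampler and each kernel at most $2nR$ times, which gives the stated costs.

Finally, when $Y_i=Z_i$, Bayes' rule shows that the marginal contribution of $i$ in the game $v_x^i$ equals the right side of (10). Hence $\phi_x^i(i)=\phi_x(i)$, which proves the last assertion. ∎
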